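# Parent Switching Extends Any Stabilizing Linear Two-Agent Controller to Discrete-Time Formations on Every Fixed Rooted Digraph

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper solves time-varying formation and formation tracking problems for identical discrete-time linear agents over a fixed digraph with an unknown directed spanning tree. Every agent runs a given linear controller that works for two agents, and adapts only which in-neighbor it follows. The switching rule is deterministic. It uses a common clock, the order of the agents, a target rate and local signals, including the relative output of each in-neighbor. It uses no messages, identifiers, graph information or model. For feasible formations, the noise-free errors decay at any target rate that is slower than the two-agent loop and is not the modulus of an open-loop pole. With the rate set to one and no pole on the unit circle, bounded disturbances give bounded errors. For a fixed agent and controller, the number of switches and the logarithm of the transient bound are polynomial in the network size. No gain is ever increased, so the agents may be unstable, nonminimum phase, sampled or delayed. A randomized rule, without the polynomial bounds, removes the pole condition and covers nonlinear and nonidentical agents that satisfy a pairwise gain bound.

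**Index Terms**—Adaptive control, directed graphs, formation control, multi-agent systems, switching control.

## I. Introduction

Classical designs for time-varying formation (TVF) [2] and time-varying formation tracking (TVFT) [3] tune a coupling gain to the spectrum of the graph Laplacian. Adaptive protocols avoid this global information by raising gains online, either at the nodes [4], [5] or on the edges of a directed spanning tree (DST) [6]. Yue, Baldi, Cao, Li and De Schutter [1] developed the DST approach into a common framework for TVF and TVFT. They take the tree as known, and point out that the agents would have to exchange additional information to find it.

These methods rely on high gain, which sampling, delays or unstable zeros can rule out. The recent message-free adaptive protocol of [7] assumes continuous-time minimum-phase agents of relative degree one. In discrete time, graph-independent gains are available for neutrally stable agents [9]. For unstable single-input agents on undirected graphs, a common gain exists only if the product of the unstable poles is below a bound set by the Laplacian eigenratio [8]. Such restrictions disappear when the tree is known, since each agent can then follow its parent alone [10]. Suitable parents can also be selected by exchanging counters [11]. This raises a question: can the agents find their parents from the formation errors alone, and so dispense with both high gain and communication?

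The main contribution of this paper is a positive answer for fixed digraphs that contain a DST.

- For identical discrete-time linear agents with a common clock, one deterministic rule turns any stabilizing linear two-agent controller into a fully distributed formation controller (Theorem 1). The target rate must not be the modulus of an open-loop pole. The number of switches is polynomial in the number of agents, although there can be exponentially many parent assignments.
- If the agents are unstable and driven by bounded independent noise with a density, the edges finally selected by this rule contain a DST almost surely (Corollary 1).
- A randomized rule succeeds almost surely for any agents that satisfy a pairwise gain bound (Theorem 2).
- The deterministic rule also solves TVFT when every follower is reachable from a follower that senses all leaders (Theorem 3).

To the best of our knowledge, no earlier message-free protocol covers all stabilizable and detectable discrete-time agents on all such digraphs without graph information. As in [1], and unlike [7], each in-neighbor is measured separately. Unlike [1], unused edges receive zero weight.

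Switching when a monitored signal crosses a threshold goes back to [12], [13], and decentralized versions appear in [14]. We also borrow max- and min-consensus [15], random resampling by dissatisfied players [16], and the merging of leaders in [1]. The new ingredients are an analysis that needs no agreement on the thresholds reached, a model-free test that prevents cycles, and a stroboscopic way to order diverging trees.

Section II states the problems. Sections III and IV treat TVF and TVFT. Section V gives examples, and Section VI concludes.

## II. Preliminaries and Problem Statement

### A. Notations

Time is $t\in\{0,1,\dots\}$, and $x^+$ stands for $x(t+1)$. Let $\mathcal I_N=\{1,\dots,N\}$. The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $[y]_b$ is the $b$th entry of $y$. A matrix is Schur if its spectral radius is less than one.

The letter $c\ge2$ denotes constants that depend only on the agent model, the two-agent controller and the rate $\rho$ introduced below. Its value may increase from line to line. We write $O(a)$ for a quantity of norm at most $ca$.

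### B. Graph Theory

Let $\mathcal G$ be a fixed digraph on $\mathcal I_N$, $N\ge2$, and let $\mathcal N(i)$ be the set of in-neighbors of $i$. The digraph contains a DST, or is *rooted*, if some node has a directed path to every other node.

A *parent map* assigns to each $i$ a node $p_i\in\mathcal N(i)\cup\{i\}$. Node $i$ is a *root* if $p_i=i$. The map is a *forest* if following parents from any node $i$ leads to a root, denoted by $r(i)$.

### C. Problem Statement

Consider the agents
$$x_i^+=Ax_i+Bu_i+w_i,\qquad x_i\in\mathbb R^n,\quad i\in\mathcal I_N,\tag{1}$$
with disturbances $w_i$. A formation $h_1(t),\dots,h_N(t)$ is *feasible* if each agent knows a feedforward input $g_i$ such that $h_i^+-Ah_i-Bg_i$ does not depend on $i$. The choice $g_i=K_0h_i$ corresponds to the condition in [1].

Put $d_i=x_i-h_i$ and $v_i=u_i-g_i$. The common term does not affect differences and is dropped. Then
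$$d_i^+=Ad_i+Bv_i+w_i,\qquad y_{ij}=C(d_j-d_i)+\nu_{ij}\in\mathbb R^{n_y}.\tag{2}$$
For $j\in\mathcal N(i)$, agent $i$ obtains $y_{ij}$ from the measured relative output and the prescribed offset. The term $\nu_{ij}$ is noise. Given $\rho\in(0,1]$, the size of the data is
$$E=\sup_{i,j,t}\max\big\{\|d_i(0)-d_j(0)\|,\ \rho^{-t}\|w_i(t)\|,\ \rho^{-t}\|\nu_{ij}(t)\|\big\}.$$

**Definition 1 (TVF).** The TVF is achieved at rate $\rho$ if $\sup_t\rho^{-t}\|d_i(t)-d_j(t)\|<\infty$ for all $i,j$ whenever $E<\infty$.

For $\rho<1$ this means exponential convergence from all initial states. For $\rho=1$ it means bounded errors under disturbances with an unknown bound.

For tracking, let agents $l\in\mathcal I_M$ be leaders, with no in-neighbors, $u_l=0$ and $h_l=0$. Let $\beta_l>0$ be given weights with sum one.

**Definition 2 (TVFT).** The TVFT is achieved at rate $\rho$ if $\sup_t\rho^{-t}\|d_i(t)-\sum_l\beta_lx_l(t)\|<\infty$ for every follower $i$ whenever $E<\infty$.

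**Remark 1.** The continuous-time agents of [1] lead to (2) when $u_i=K_0h_i+v_i$ and $v_i$ is held constant between samples. Stabilizability and detectability are preserved for all but countably many sampling periods. A feedback delay of a whole number of periods can be absorbed into the state.

## III. Parent-Switching Distributed TVF

**Assumption 1.** The digraph $\mathcal G$ contains a DST.

**Assumption 2.** A two-agent controller $(F,G,H,K)$ is given such that
$$A_c=\begin{pmatrix}A-BKC&-BH\\ GC&F\end{pmatrix}$$
has spectral radius less than $\rho$.

Assumption 2 can be met for some $\rho<1$ whenever $(A,B,C)$ is stabilizable and detectable.

Agent $i$ starts from $\xi_i(0)=0$ and applies
$$(v_i,\ \xi_i^+)=\begin{cases}(H\xi_i+Ky_{ij},\ F\xi_i+Gy_{ij}),&p_i(t)=j\ne i,\\ (0,\ 0),&p_i(t)=i.\end{cases}\tag{3}$$
To select $p_i(t)$, it keeps a *monitor* and a *level*,
$$\mu_i(t)=\max_{s\le t}\rho^{-s}\max\Big\{\|\xi_i(s)\|,\max_{j\in\mathcal N(i)}\|y_{ij}(s)\|\Big\},\qquad m_i(t)=\min\{m\ge1:\mu_i(t)\le\theta_{m+1}\},\tag{4}$$
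with $\mu_i(-1)=0$. The thresholds are
$$\kappa=4n+7,\qquad\theta_m=2^{m^\kappa},\qquad\Lambda_m=2^{m^{4n+5}},$$
so that $\theta_{m+1}\ge\Lambda_m^m\theta_m$.

Each level $m$ has a periodic *schedule*, which starts at $t=0$ and is built as follows.

- A *step* is a time interval $[s,\tau]$ of length $T=qm^2$, where $q$ is a positive integer. Its end $\tau$ is a *decision time*. It carries a sign $\sigma=\pm1$, an output index $b\in\mathcal I_{n_y}$ and a lag $o\in\{0,\dots,n-1\}$.
- A *window* contains, for each pair $(b,o)$ in turn, $m$ steps with $\sigma=1$ followed by $m$ steps with $\sigma=-1$.
- One period contains $m$ consecutive windows for each $q=1,\dots,m^{2n}$.

The period has length $\Pi_m\le2nn_ym^{4n+4}$. At the end of a step, define
$$a_{ij}=\sigma\rho^{-(\tau-o)}[y_{ij}(\tau-o)]_b,\qquad\eta_{ij}=2^{-m}\max_{s\le t\le\tau}\rho^{-t}\|y_{ij}(t)\|+\Lambda_m\theta_m,\tag{5}$$
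where samples at negative times are zero.

> **Algorithm 1: Deterministic parent selection (agent $i$, time $t$)**
>
> 1. Update (4) and let $m=m_i(t)$. If $t=0$ or the level has just increased, set $p_i=i$. Otherwise keep $p_i$.
> 2. Suppose $t$ is a decision time of schedule $m$, and the agent has made fewer than $m^{\kappa+1}$ moves at this level. If some in-neighbors satisfy $a_{ij}>\eta_{ij}$, set $p_i$ to one of them with the largest $a_{ij}$. This is a *move*.
> 3. Apply (3).

**Remark 2.** In a forest, each tree converges to the free motion of its root, while different trees drift apart. The first term of $\eta_{ij}$ separates this drift from a decaying transient. The moves run max-consensus and then min-consensus among the trees. Oscillations may keep changing the order of the trees, but one of the step lengths freezes them, as a stroboscope does.

### A. Technical lemmas

Multiplying all signals by $\rho^{-t}$ replaces $(A,B,F,G)$ by $\rho^{-1}(A,B,F,G)$, and $\rho$ by one. All proofs are written after this scaling. Thus $A_c$ is Schur, and $w_i,\nu_{ij}=O(E)$. Let
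$$S(t)=\max_{i,j}\max\{\|d_i(t)-d_j(t)\|,\ \|\xi_i(t)\|\}.$$

**Lemma 1 (Monitors bound the state).** For any switching, $S(t+1)\le c(S(t)+E)$, $\|v_i(t)\|\le c\mu_i(t)$ and $\|\xi_i(t)\|\le c\mu_i(t-1)$. For $j\in\mathcal N(i)$,
$$\|d_j(t)-d_i(t)\|\le c\Big(E+\mu_i(t-1)+\max_{s<t}\|v_j(s)\|\Big).\tag{6}$$
Consequently, $S(t)\le cN(E+\max_i\mu_i(t-1))$.

**Proof.** The first three bounds follow from (2) and (3). Since $A_c$ is Schur, $(A,C)$ is detectable. Choose $J$ such that $A-JC$ is Schur. Then $\delta=d_j-d_i$ satisfies
$$\delta^+=(A-JC)\delta+J(y_{ij}-\nu_{ij})+B(v_j-v_i)+w_j-w_i,$$
which gives (6). Summing along the edges of a DST gives the last claim. ∎

For the rest of this subsection, suppose that the scaled $A$ has no eigenvalue on the unit circle. Let $P$ be its spectral projection onto the unstable subspace, and let $A_u$ be its restriction to that subspace. Fix $\gamma\in(0,1)$ larger than the spectral radii of $A_c$, $A(I-P)$ and $A_u^{-1}$.

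Fix a level $m\ge c_0N^2$ with $\theta_m\ge E$, and write $\theta,\Lambda,\Pi$ for $\theta_m,\Lambda_m,\Pi_m$. Steps and decision times now refer to schedule $m$. The constant $c_0$ is chosen last, large in terms of the finitely many constants $c$ below. In particular, every step length $T$ satisfies
$$cN^2\le m\le T,\qquad c^N\gamma^T\le2^{-m-2},\qquad c^N2^{-m}\le\frac1{2m},\qquad c^\Pi\le\frac\Lambda4.\tag{7}$$

Let $t_1\le\infty$ be the first time at which some monitor exceeds $\theta_{m+1}$. For $t<t_1$, call agent $i$ *awake* if $m_i(t)=m$, and *asleep* otherwise. Define the *nominal* parent map by $\hat p_i=p_i$ for awake agents and $\hat p_i=i$ for sleeping agents.

A sleeping agent has $\mu_i\le\theta$, whomever it actually follows. Hence every nominal root has $v_i,\xi_i,\xi_i^+=O(\theta)$. The nominal map changes only through moves of awake agents, so its set of roots can only shrink. We call a time at which it shrinks a *root loss*.

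Let $\mathcal R(t)$ be the set of nominal roots at time $t-1$, with $\mathcal R(0)=\mathcal I_N$, and let
$$D(t)=\max_{r,r'\in\mathcal R(t)}\|P(d_r(t)-d_{r'}(t))\|.$$
For $t\le t_1$ and $r,r'\in\mathcal R(t)$, the difference $\delta=d_r-d_{r'}$ has obeyed $\delta^+=A\delta+O(\theta)$ since time zero. Solving its stable part forward and its unstable part backward gives
$$\|(I-P)\delta(t)\|\le c\theta,\qquad\|P\delta(t')\|\le c\gamma^{t-t'}\|P\delta(t)\|+c\theta\quad(t'\le t).\tag{8}$$

**Lemma 2 (One step).** Let $[s,\tau]$ be a step with $\tau<t_1$, and suppose that $\hat p(s)$ is a forest. Give agent $i$ the *label* $\ell_i=\sigma[CPd_{r(i)}(\tau-o)]_b$, where $r(i)$ is its root in this forest. Then
$$S(t)\le D(t)+c^N\big(\gamma^{t-s}S(s)+\theta\big),\qquad s\le t\le\tau,\tag{9}$$
$$|a_{ij}-(\ell_j-\ell_i)|\le\eta_{ij}/2,\qquad j\in\mathcal N(i).\tag{10}$$

**Proof.** If $i$ is not a nominal root, then $\zeta_i=\operatorname{col}(d_{p_i}-d_i,\xi_i)$ satisfies
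$$\zeta_i^+=A_c\zeta_i+\operatorname{col}(Bv_{p_i},0)+O(\theta),\qquad\|v_i\|\le c(\|\zeta_i\|+\theta).\tag{11}$$
The roots have inputs $O(\theta)$, and the spectral radius of $A_c$ is below $\gamma$. Induction on the depth therefore gives $\|\zeta_i(t)\|\le c^N(\gamma^{t-s}S(s)+\theta)$. Summing along paths to the roots and using the first part of (8) proves (9).

For (10), consider a comparison trajectory $\bar d$ that starts from the actual state at time $s$. It keeps the forest $\hat p(s)$ forever, with no disturbances, no noise and zero root inputs. Each agent has at most one parent, so the two trajectories differ by at most $c^T\theta$ per agent on $[s,\tau]$.

The stacked system (11) is block triangular with diagonal blocks $A_c$. Hence $\bar y=C(\bar d_j-\bar d_i)$ satisfies the linear recurrence with characteristic polynomial
$$\chi(z)=\det(zI-A)\det(zI-A_c)^N=\sum_k\chi_kz^k,\qquad\deg\chi\le cN\le T.$$
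The unstable modes of $\bar y$ sum to $CP(\bar d_{r(j)}-\bar d_{r(i)})$. Denote the remainder by $\bar y_{\rm st}$. The recurrence gives
$$\sum_{k\ge0}\bar y(s+k)z^{-k-1}=\frac{Q(z)}{\chi(z)},\qquad Q(z)=\sum_k\chi_k\sum_{k'=0}^{k-1}\bar y(s+k')z^{k-k'-1}.$$
On the circle $|z|=\gamma$ we have $|\chi(z)|\ge c^{-N}$ and $\|Q(z)\|\le c^N\max_{[s,\tau]}\|\bar y\|$. This circle encloses exactly the stable roots of $\chi$, so
$$\|\bar y_{\rm st}(s+k)\|=\frac1{2\pi}\Big\|\oint_{|z|=\gamma}\frac{z^kQ(z)}{\chi(z)}\,dz\Big\|\le c^N\gamma^k\max_{[s,\tau]}\|\bar y\|.$$
Take $k=T-o$ and return to the actual trajectory. The left side of (10) is at most
$$c^N\gamma^T\Big(\max_{[s,\tau]}\|y_{ij}\|+c^T\theta\Big)+c^T\theta.$$
By (7), this is at most $\eta_{ij}/2$. ∎

**Lemma 3 (No nominal cycles).** Before $t_1$, the nominal map is always a forest. At each decision time, the labels of the step just ended are nondecreasing from child to parent in the new forest. No awake agent exhausts its budget of $m^{\kappa+1}$ moves before $t_1$.

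**Proof.** Initially all agents are roots. Suppose that $\hat p$ is a forest during a step. An agent and its retained parent have equal labels. By (10), a move of $i$ to $j$ has
$$\ell_j-\ell_i>\eta_{ij}/2\ge\Lambda\theta/2.$$
A cycle in the new map could therefore contain only retained edges, which is impossible. The first two claims follow by induction.

A move of an awake agent at time $\tau$ also exhibits two roots with $\|P\delta(\tau-o)\|\ge\Lambda\theta/c$. Suppose that both belong to $\mathcal R(t)$, where $\tau\le t\le t_1$. Then (8) and Lemma 1 give
$$\Lambda\theta/c\le c\gamma^{t-\tau}N\theta_{m+1}+c\theta,$$
so $t-\tau\le cm^\kappa$. Thus a root loss or the time $t_1$ occurs within $cm^\kappa$ samples of every such move. There are at most $N$ such events. Hence awake agents move at no more than $cNm^\kappa<m^{\kappa+1}$ distinct times. ∎

**Lemma 4 (Stroboscopic sampling).** There is a $q\le m^{2n}$ such that $T=qm^2$ has the following property. Let $X\ne0$ be a matrix with any number of columns, all in the unstable subspace. Divide $\{1,\dots,mW\}$ into $m$ consecutive groups of $W=2nn_ym$ integers. Then, for $k$ in one of the groups, the matrices $A_u^{kT}X/\|A_u^{kT}X\|_F$ lie within Frobenius distance $c/m$ of each other.

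**Proof.** The proof is given in the Appendix. ∎

Call a decision time $\tau<t_1$ *critical* if $D(\tau)\ge\Lambda^2\theta$ and $S(\tau)\le2D(\tau)$.

**Lemma 5 (Loss of a root).** If $\tau$ is critical, then $[\tau,\tau+2\Pi]$ contains a root loss or the time $t_1$.

**Proof.** Suppose not. Then the root set $\mathcal R$ is constant on this interval.

*1) The thresholds are small.* Let $[s,s']$ be a step in the interval with $s$ critical. By (8), $D(s)\le c\gamma^TD(s')+c\theta$, and hence $D(s)\le D(s')$. Then (9) gives $S(s')\le2D(s')$. By induction, all decision times in the interval are critical. Inequalities (8) and (9) also give $S(t)\le c^ND(s')$ on $[s,s']$. Therefore, at time $s'$,
$$\eta_{ij}\le\big(c^N2^{-m}+\Lambda^{-1}\big)D(s')\le D(s')/m.\tag{12}$$

*2) The roots split into two classes.* The interval contains a full period, and hence the $m$ consecutive windows with the $q$ of Lemma 4. Let them start at $t_0$. Fix $r_0\in\mathcal R$, and let $X\neq0$ have the columns $X_r=P(d_r(t_0)-d_{r_0}(t_0))$, $r\in\mathcal R$. Throughout these windows,
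$$\|P(d_r(t)-d_{r_0}(t))-A_u^{t-t_0}X_r\|\le c^\Pi\theta\le\Lambda\theta.$$
Put $\alpha_t=\|A_u^{t-t_0}X\|_F$. At decision times, $\Lambda^2\theta\le D(t)\le2\alpha_t+2\Lambda\theta$. Hence $D(t)\le3\alpha_t$ and $\Lambda\theta=O(\alpha_t/m)$.

Lemma 4 provides a window and a matrix $Z$, with $\|Z\|_F=1$ and $Z_{r_0}=0$, such that at every decision time $t$ of this window
$$\ell_r-\ell_{r_0}=\sigma\alpha_t\big([CA_u^{-o}Z_r]_b+O(1/m)\big),\qquad r\in\mathcal R.\tag{13}$$
Some column of $Z$ has norm at least $N^{-1/2}$. The pair $(A_u,C)$ is observable and $A_u$ is invertible. So, for some $(b,o)$, the numbers $[CA_u^{-o}Z_r]_b$ span an interval of length at least $1/(c\sqrt N)$. In sorted order, two consecutive ones differ by at least $1/(cN^2)$. Call the roots above this gap *high* and the others *low*. Both classes are nonempty. Give every agent the class of its current root.

Consider the $2m$ steps of the window with this $(b,o)$. By (12), all thresholds at time $t$ are at most $\bar\eta=3\alpha_t/m$. By (13) and $m\ge c_0N^2$, labels of different classes differ by more than $2\bar\eta$. The high labels are the larger ones when $\sigma=1$, and the smaller ones when $\sigma=-1$.

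*3) One class disappears.* Take a step with $\sigma=1$, and a low agent $i$ with a high in-neighbor $j$. By (10), $a_{ij}>\eta_{ij}>\theta$. So $i$ is awake and, by Lemma 3, it moves. Its new parent $j'$ has $a_{ij'}\ge a_{ij}$. Hence $\ell_{j'}\ge\ell_j-\bar\eta$, and $j'$ is high. Labels do not decrease toward the new roots, so $i$ becomes high and all high agents stay high.

The high set thus absorbs all its out-neighbors in each such step. Once it has no out-neighbor outside itself, it stops changing. This happens within the $m\ge N$ steps. The low roots survive, so the high set is not the whole network. It therefore cannot contain a node that has a directed path to all others. By Assumption 1, such a node exists, and it is low.

In the next $m$ steps, $\sigma=-1$, and the same argument shows that the low set absorbs its out-neighbors. It becomes the whole network. This contradicts the survival of the high roots. ∎

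### B. Main result

**Theorem 1 (Main result for TVF).** Let Assumptions 1 and 2 hold, let the formation be feasible, and let $A$ have no eigenvalue of modulus $\rho$. Then controller (3) with Algorithm 1 achieves the TVF at rate $\rho$. More precisely, whenever $E<\infty$,
$$\|d_i(t)-d_j(t)\|+\|\xi_i(t)\|+\|v_i(t)\|\le2^{cN^{2\kappa}}(1+E)^2\rho^t\tag{14}$$
for all $i,j,t$. Each agent changes its parent at most $2m^{\kappa+2}$ times, where
$$m=\Big\lceil\max\big\{c_0N^2,\ (\log_2(1+E))^{1/\kappa}\big\}\Big\rceil.$$
The constants $c$ and $c_0$ depend only on the agent model, the two-agent controller and $\rho$.

**Proof.** This $m$ satisfies $\theta_m\ge E$, so the lemmas apply. Suppose that $t_1<\infty$, and let $V(t)=\max\{S(t),4\Lambda^2\theta\}$. Then $V(0)=4\Lambda^2\theta$, and $V(t+1)\le cV(t)$ by Lemma 1.

Consider a step $[s,\tau]$ whose end $\tau<t_1$ is not critical. By Lemmas 2 and 3,
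$$S(\tau)\le D(\tau)+S(s)/4+\Lambda\theta,\qquad D(\tau)<\max\{\Lambda^2\theta,\ S(\tau)/2\}.$$
In either case $S(\tau)\le S(s)/2+2\Lambda^2\theta$, so $V(\tau)\le V(s)$.

By Lemma 5, all remaining parts of $[0,t_1]$ lie within $3\Pi$ samples before a root loss or before $t_1$. Their total length is at most $3N\Pi$. Hence
$$S(t_1)\le4c^{3N\Pi}\Lambda^2\theta\le4\Lambda^{3N+2}\theta.$$
All signals entering the monitors at time $t_1$ are therefore bounded by
$$c(S(t_1)+\theta)\le\Lambda^{3N+3}\theta<\Lambda^m\theta\le\theta_{m+1}.$$
This contradicts the definition of $t_1$. So no agent ever passes level $m$.

Each level allows one reset and at most $m^{\kappa+1}$ moves, which gives the switching bound. By Lemma 1, the scaled left side of (14) is at most $cN\theta_{m+1}$. If the first term attains the maximum that defines $m$, then $\theta_{m+1}\le2^{cN^{2\kappa}}$. Otherwise, since $c_0$ is large,
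$$(m+1)^\kappa\le2(m-1)^\kappa\le2\log_2(1+E),$$
and $\theta_{m+1}\le(1+E)^2$. Undoing the scaling proves (14). ∎

Agents that start in formation have no reason to select any edge, so a tree need not emerge in every run. Persistent noise forces one to emerge.

**Corollary 1 (The tree is learned).** In Theorem 1, let $\rho=1$ and let $A$ have an eigenvalue outside the unit circle. Let the initial states and the bounded noises $\nu_{ij}$ be deterministic. Let the $w_i(t)$ be independent, uniformly bounded random vectors with densities. Then, almost surely, the edges of the final parent map contain a DST.

**Proof.** Each weak component of a parent map contains exactly one root or one cycle. If there is only one component, its edges contain a DST. There are countably many pairs of a time $s$ and a parent map with several components. It suffices to show that, for each pair, the system frozen at this map from time $s$ has bounded errors with probability zero.

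Let $\mathcal C_1,\mathcal C_2$ be the roots or cycles of two components. Around a cycle, the terms $C(d_{p_i}-d_i)$ sum to zero. Hence the average input over each $\mathcal C_k$ does not depend on the disturbances $w$ from time $s$ on.

Take a row vector $\psi\ne0$ with $\psi A=\lambda\psi$ and $|\lambda|>1$. Let $\varphi$ be the difference of the averages of $\psi d_j$ over $\mathcal C_1$ and $\mathcal C_2$. Fix $i\in\mathcal C_1$ and condition on all disturbances except $w_i(s)$. Changing $\psi w_i(s)$ by $\epsilon$ changes $\varphi(t)$ by $\epsilon\lambda^{t-s-1}/|\mathcal C_1|$ for $t>s$. So $\varphi$ is bounded for at most one value of $\psi w_i(s)$, and this value has probability zero. ∎

**Remark 3.** If $A$ is not Schur, then a DST, stabilizability and detectability are necessary and sufficient for reaching a feasible formation from noise-free relative outputs. Sufficiency is Theorem 1, since the pole condition excludes at most $n$ values of $\rho$. Without a DST, two disjoint groups measure nothing outside themselves. Shifting one group by a nondecaying free motion then changes the inputs of neither. An unobservable nondecaying mode allows the same shift of a single agent, and an uncontrollable one cannot be corrected.

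**Remark 4.** The exponents in Theorem 1 are large, and Algorithm 1 is not tuned for practical use. The bound (14) does not vanish with $E$, so Lyapunov stability is not claimed. The time of the last switch is not bounded either, because a small disagreement may take long to reach a threshold.

### C. Nonlinear and nonidentical agents

Levels can also be used without linearity. Consider arbitrary causal discrete-time agents with formation outputs $z_i$ and measurements $y_{ij}=z_j-z_i+\nu_{ij}$. All signals are scaled by $\rho^{-t}$, and $\|\nu_{ij}\|\le E$. Each agent has a controller with one mode for each choice of parent. It also has a nondecreasing *effort* $e_i(t)\ge0$, which it knows before choosing $p_i(t)$. Put
$$Y_{ij}(t)=\max_{s\le t}\|y_{ij}(s)\|,\qquad\mu_i(t)=\max\Big\{e_i(t),\max_{j\in\mathcal N(i)}Y_{ij}(t)\Big\},\qquad\mu_i(-1)=0.$$

**Assumption 3 (Pairwise gain bound).** For each initial state and admissible disturbance there is a $\Gamma\ge1$, independent of the switching, such that for all $0\le s\le t$,
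$$\begin{aligned}Y_{ij}(t)+e_i(t)&\le\Gamma\big(1+\mu_i(s-1)+e_j(t)\big)&&\text{if }p_i=j\in\mathcal N(i)\text{ on }[s,t),\\ e_i(t)&\le\Gamma\big(1+\mu_i(s-1)\big)&&\text{if }p_i=i\text{ on }[s,t).\end{aligned}$$
For $s=t$, the conditions on $p_i$ are vacuous and all these inequalities are required.

The linear agents (2), (3) satisfy Assumption 3 under Assumption 2 alone, for $E<\infty$. To see this, take $e_i(t)=\max_{s\le t}(\|\xi_i(s)\|+\|v_i(s-1)\|)$ with $v_i(-1)=0$. Lemma 1 bounds $\operatorname{col}(d_j-d_i,\xi_i)$ at time $s$. From then on, this vector obeys the Schur recursion (11), with $O(E)$ in place of $O(\theta)$. The bound for a root is immediate from (3).

> **Algorithm 2: Randomized parent selection**
>
> 1. Define levels as in (4), using any common increasing positive thresholds with $\theta_{m+1}/\theta_m\to\infty$.
> 2. At level $m$, agent $i$ uses the parent $\pi_{i,m}$. These parents are independent and uniform on $\mathcal N(i)\cup\{i\}$.

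**Theorem 2 (General agents).** Under Assumptions 1 and 3, Algorithm 2 almost surely has the following property. For every initial state and admissible disturbance, each agent switches finitely often, and all efforts and scaled errors $z_i-z_j$ are bounded.

**Proof.** Fix a DST. Call $m$ *good* if $(\pi_{i,m})_i$ is its parent map. Almost surely there are infinitely many good levels. Let $m\ge2$ be good, and suppose that some monitor first exceeds $\theta_{m+1}$ at time $t$.

Let $s_i$ be the smaller of $t$ and the first time at which $\mu_i>\theta_m$. Then $\mu_i(s_i-1)\le\theta_m$, and agent $i$ uses its DST parent on $[s_i,t)$. By Assumption 3 and induction on the depth, all $e_i(t)$ and all $Y_{ij}(t)$ on tree edges are at most $(2\Gamma)^N(1+\theta_m)$.

Any other measurement is a signed sum of fewer than $N$ tree measurements and at most $N$ noises. Hence every monitor at time $t$ is at most $N\big((2\Gamma)^N(1+\theta_m)+E\big)$. This is below $\theta_{m+1}$ for large $m$, a contradiction. The monitors are therefore bounded, which gives both claims. ∎

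**Remark 5.** For $\rho=1$, Algorithm 2 needs no common time origin. However, the expected spacing of good levels is $\prod_i(1+|\mathcal N(i)|)$. Theorem 1 avoids this exponential search.

## IV. Parent-Switching Distributed TVFT

A follower is *well-informed* if all leaders are its in-neighbors [3].

**Assumption 4.** Every follower is well-informed or is reachable from a well-informed follower. The well-informed followers know the weights $\beta_l$.

### A. Auxiliary system

Following [1], merge the leaders into one node $0$ with state $d_0=\sum_l\beta_lx_l$. The digraph $\mathcal G'$ consists of this node, the followers, the edges among the followers, and an edge from $0$ to each well-informed follower. Such a follower computes
$$y_{i0}=\sum_l\beta_ly_{il}=C(d_0-d_i)+\sum_l\beta_l\nu_{il}.$$
The other followers discard any measurements of leaders.

### B. Main result

**Theorem 3 (Main result for TVFT).** Let Assumptions 2 and 4 hold, let $h_i^+=Ah_i+Bg_i$ for every follower, and let $A$ have no eigenvalue of modulus $\rho$. Then (3) with Algorithm 1, run by the followers on $\mathcal G'$, achieves the TVFT at rate $\rho$. The error and switching bounds of Theorem 1 hold.

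**Proof.** The state $d_0$ satisfies (2) with $v_0=0$ and disturbance $\sum_l\beta_lw_l$. This is how Algorithm 1 controls a node without in-neighbors. Convex combinations do not increase $E$, and $\mathcal G'$ has at most $N$ nodes. By Assumption 4, it contains a DST rooted at $0$. Theorem 1 now bounds $d_i-d_0$. ∎

**Corollary 2 (Single leader).** For $M=1$, Theorem 3 applies to every fixed digraph with a DST rooted at the leader.

## V. Examples

The following examples are analytical.

**Example 1 (Fixed coupling fails).** Let $A$ have spectral radius above one. On a directed ring, suppose that every agent always follows its only in-neighbor. The error dynamics split into copies of $A_c$ with $C$ replaced by $(1-\omega)C$, where $\omega^N=1$ and $\omega\ne1$. For $\omega=e^{2\pi\mathrm i/N}$ and $N\to\infty$, this matrix tends to a block triangular matrix with diagonal block $A$. Every two-agent linear controller thus fails on large rings, a fragility of the kind studied in [17].

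For $x_i^+=2x_i+u_i$, even tuning a common real gain $k$ to the ring fails. Indeed, $|2-k(1-\omega)|\ge2\cos(\pi/N)\ge1$ for $N\ge3$. By Theorem 1, the gain $K=2$ with Algorithm 1 works for every $N$ and every $\rho\in(0,1)$.

**Example 2 (Exponential transients are unavoidable).** On the path $1\to\dots\to N$, take any deterministic causal controllers that use the measurements in (2). Compare two noise-free runs whose initial states differ only in $d_1(0)$, by $\delta$. Agent 1 applies the same input in both runs, and $d_k$ is the same up to time $k-2$. In one of the runs,
$$\|d_1(N-2)-d_N(N-2)\|\ge\|A^{N-2}\delta\|/2.$$
So, for exponentially unstable agents, the logarithm of any transient bound grows at least linearly in $N$.

**Example 3 (Nonlinear, nonidentical agents).** Let $x_i^+=f(x_i)+b_iu_i+w_i$ be scalar, with bounded $w_i$, $|f'-a|\le\varepsilon$ and $\varepsilon+|a||1-b_i|<1$. Take $\rho=1$, $z_i=x_i$ and $e_i(t)=\max_{s<t}|u_i(s)|$. Apply $u_i=ay_{ip_i}$, with $u_i=0$ for roots.

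At any time $s$, the error $\delta=x_j-x_i$ on an edge is bounded by a constant times $1+\mu_i(s-1)+e_j(s)$. While $i$ follows $j$, it contracts by the factor $\varepsilon+|a||1-b_i|$, up to $|b_ju_j|$ and bounded terms. Hence Assumption 3 holds, and Theorem 2 applies however large $|a|$ is.

## VI. Conclusions

Adapting the choice of parent can replace both the known tree and the adaptive gains of the DST method. For identical discrete-time linear agents with a common clock on a fixed rooted digraph, any stabilizing linear two-agent controller achieves every feasible formation after polynomially many switches and without messages. A randomized rule covers general agents with a pairwise gain bound. Open problems include closing the gap between (14) and Example 2, obtaining polynomial bounds without a common clock, and treating time-varying digraphs.

## Appendix: Proof of Lemma 4

We use two classical facts.

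- For real $\omega_1,\dots,\omega_n$ and an integer $R\ge2$, there is an integer $1\le q\le R^n$ such that each $q\omega_k$ is within $1/R$ of an integer (Dirichlet's theorem [18, Ch. II]).
- Let $f_k$ be real polynomials and let $\alpha_k$ be distinct reals. Then $\sum_kf_k(t)e^{\alpha_kt}$ either vanishes identically or has fewer than $\sum_k(1+\deg f_k)$ real zeros [19, Part V].

*Step 1: Freezing the rotation.* On the generalized eigenspace of each eigenvalue $\lambda$ of $A_u$, set
$$U=\frac{\lambda}{|\lambda|}I,\qquad L=(\log|\lambda|)I+\log(A_u/\lambda),$$
where the last logarithm is nilpotent. This defines commuting real matrices with $A_u=Ue^L$, and $L$ has real spectrum.

Choose a real basis in which $U$ is orthogonal. A fixed change of basis alters distances between normalized matrices by at most a constant factor. Apply Dirichlet's theorem with $R=m^2$ to the numbers $m^2\arg(\lambda)/(2\pi)$. It gives $q\le m^{2n}$ such that the $T$th power of $U$, with $T=qm^2$, is within $2\pi/m^2$ of the identity.

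*Step 2: Bounding the remaining motion.* Multiplying $X$ on the right by an orthogonal matrix preserves all Frobenius norms involved. We may therefore assume that $X$ has at most $n$ nonzero columns. For real $t$, let
$$Y(t)=e^{Lt}X/\|e^{Lt}X\|_F.$$
Each entry of $Y$ has the form $f/\sqrt g$, where $f$ is an entry of $e^{Lt}X$ and $g=\|e^{Lt}X\|_F^2>0$. Its derivative has the sign of $2f'g-fg'$. This is a real exponential polynomial with at most $n^3$ exponents and degrees below $3n$. It vanishes identically or has fewer than $3n^4$ zeros.

Each entry lies in $[-1,1]$, so its total variation is at most $6n^4$. The whole curve $Y$ thus has length at most $6n^6$.

*Step 3: Choosing the group.* The times $kT$ of the $m$ groups span disjoint intervals. On one of these, $Y$ has length at most $6n^6/m$. The normalized matrix in the lemma is $U^{kT}Y(kT)$. For $k,k'$ in that group,
$$\|U^{kT}Y(kT)-U^{k'T}Y(k'T)\|_F\le\frac{2\pi W}{m^2}+\frac{6n^6}{m}\le\frac cm.\qquad∎$$
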